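# A Second-Order Algorithm with a Quadratic Rate at Regular Discontinuous Optimal Controls

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A second-order algorithm is given for smooth continuous-time optimal control problems with a fixed final time, a free final state, and a control set that is a finite union of disjoint polytopes. It combines pointwise minimization of the Hamiltonian with one linear-quadratic trust region problem per iteration, in which a change of time scale is an extra control. From any initial control, the defect in the minimum principle tends to zero. Suppose that a regular extremal (in particular, one with finitely many transversal jumps and no singular arcs) is an accumulation point. Then it satisfies the second-order necessary condition, and if the cost grows quadratically around it, the whole sequence converges to it quadratically in $L^1$. The algorithm uses no information about the jumps. We also show that the $L^2$ trust region method of Fukushima and Yamamoto can fail to have the quadratic rate they expected if one drops their differentiability hypothesis, which forces the Hamiltonian to be quadratic in the control. On an open set of strongly convex problems and initial controls, that method takes full Newton steps forever and converges at the worst-case rate of steepest descent.**

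## I. Introduction

Fukushima and Yamamoto [8] carried the trust region method over to continuous-time optimal control, aiming at an algorithm that converges from any initial control and is as fast as Newton's method at the end. They proved asymptotic stationarity and left the quadratic rate as an expectation. Their analysis assumes a second-order expansion of the cost in $L^2$, which can hold only if the Hamiltonian is quadratic in the control. For such Hamiltonians, Newton's method is locally quadratically convergent in $L^2$ [7]. For general Hamiltonians, the known local theory of Newton's method needs an initial control that is uniformly close to the solution [3], [7]. If the solution jumps, this amounts to knowing its jump times exactly.

Other methods supply parts of what is wanted. Strong variation methods [11], [14] approach the minimum principle from any initial control, but are of first order. Second-order treatments of jumps go back to [10], and switching time methods converge fast once the sequence of arcs has been guessed [2]. A globally and superlinearly convergent Newton method is available for a class of strongly convex problems [15], and a locally superlinear one for elliptic bang-bang problems [16]. We know of no earlier algorithm that is proved to combine global convergence, second-order optimality, and a quadratic rate at discontinuous controls of unknown structure.

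Section II presents such an algorithm, and Section III proves these properties, the last two at regular extremals. The setting includes nonconvex Hamiltonians and saturated, bang-bang, and mixed-integer controls. Section IV shows that the method of [8] does need to be changed, even for strongly convex problems with smooth solutions, and determines its worst-case rate on strongly convex problems.

The ingredients of the algorithm have precedents. Its first step is a needle variation in the manner of [11], [14]. Changes of time are standard in the second-order theory of broken extremals [1], [13], and have been used for computation with a prescribed sequence of modes [9]. We fix the radius by cubic regularization [12], which is known to tolerate nonisolated minimizers [18]. Relaxed accumulation points come from [17]. What is new is the auxiliary problem, which is defined at every iteration without locating any jump, and the analysis of the resulting method.

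## II. Trust Region Method with Variations of Time

Consider the system
$$\dot x(t)=f(x(t),u(t),t),\qquad x(0)=x_0\in R^n,\qquad u(t)\in U, \tag{2.1}$$
with the cost
$$J(u)=F(x(T))+\int_0^T L(x(t),u(t),t)\,dt. \tag{2.2}$$
The set $U\subset R^m$ is a union of finitely many disjoint compact convex polytopes. It may be a large box, a finite set (such as the vertex set in a bang-bang problem), or a product of the two. A *control* is a measurable function with values in $U$. We assume that $f,L,F$ are of class $C^4$ and that the trajectories of all controls exist and are uniformly bounded. After a cutoff, we may suppose that the data have compact support.

The *face* of a point $u\in U$ is the smallest face containing $u$ of the polytope in which it lies. Let $V(u)$ be the linear subspace parallel to this face, and $\Pi_u$ the projection onto the face.

Write $z=(x,\lambda)$ and $H(z,u,t)=L(x,u,t)+\lambda'f(x,u,t)$. For a control $u$, let $z_u$ consist of its trajectory and the solution of
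$$\dot\lambda=-H_x,\qquad \lambda(T)=F_x(x(T)).$$
Let $P(u)$ be any control that minimizes $H(z_u(t),\cdot,t)$ over $U$ for almost every $t$, and put
$$d_u(t)=H(z_u(t),u(t),t)-\min_U H(z_u(t),\cdot,t),\qquad \theta(u)=\int_0^T d_u\,dt.$$
Thus $\theta(u)=0$ means that $u$ satisfies the minimum principle. We then call $u$ an *extremal*.

A *variation* is a pair $s=(v,\xi)$, where $v\in L^2$, and $\xi\in H^2(0,T)$ is scalar with $\xi(0)=\xi(T)=0$. We use the norms
$$\|s\|^2=\|v\|_2^2+\|\ddot\xi\|_2^2,\qquad \|s\|_1=\|v\|_1+\|\ddot\xi\|_2,\qquad \|s\|_\infty=\|v\|_\infty+\|\ddot\xi\|_2 .$$
If $\|\dot\xi\|_\infty<1$, define $u\oplus s$ by
$$(u\oplus s)(t+\xi(t))=u(t)+v(t).$$
A change of variable gives
$$J(u\oplus s)=F(X(T))+\int_0^T(1+\dot\xi)L(X,u+v,t+\xi)\,dt,\qquad \dot X=(1+\dot\xi)f(X,u+v,t+\xi), \tag{2.3}$$
with $X(0)=x_0$. No derivative of $u$ occurs here. Hence (2.3) is of class $C^3$ in $s$ for the norm $\|\cdot\|_\infty$, however irregular $u$ may be. The terms of first and second order are
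$$\begin{aligned}Q(s)={}&\int_0^T(H_u'v+H_t\xi+H\dot\xi)\,dt+\tfrac12y(T)'F_{xx}y(T)\\&+\int_0^T\big[\tfrac12D^2H\,(y,v,\xi)^2+\dot\xi\,(H_x'y+H_u'v+H_t\xi)\big]dt,\end{aligned} \tag{2.4}$$
where $D^2H$ is the Hessian in $(x,u,t)$ and
$$\dot y=f_xy+f_uv+f_t\xi+f\dot\xi,\qquad y(0)=0.$$

We shall use (2.4) at a control $\hat u=P(w)$. Its coefficients are evaluated along $(z_{\hat u},\hat u)$, except that $H_{uu}$ is evaluated along $(z_w,\hat u)$. Call $s$ *admissible* if $v(t)\in V(\hat u(t))$ a.e. The auxiliary problem is
$$\text{minimize } Q(s)+\tfrac13\|s\|^3\ \text{ over admissible } s. \tag{2.5}$$

This problem always has a solution. Indeed, $H_{uu}(z_w,\hat u,t)$ is positive semidefinite on $V(\hat u(t))$. The other terms of $Q$ are weakly continuous, since $s\mapsto(y,\xi,\dot\xi)$ is compact into the continuous functions. Finally, the cubic term is coercive.

A solution $s$ minimizes $Q$ in the trust region of radius $\Delta=\|s\|$, with multiplier $\alpha=\Delta$. So (2.5) is a linear-quadratic problem with one norm constraint, as in [8], having two more states $\xi,\dot\xi$ and one more control $\ddot\xi$. The relation $\alpha=\Delta$ matters because $Q$ is degenerate at an extremal: on a smooth arc, a change of time can be undone by a change of control.

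The algorithm is as follows.

*Step 0:* Choose any control $u^0$ and set $k=0$.

*Step 1:* Put $u=u^k$. If $\theta(u)=0$, set $w=u$. Otherwise, for $\delta=T,T/2,T/4,\dots$, choose a set $E_\delta$ of measure $\delta$ on which $d_u$ is at least as large as it is elsewhere. Let $w_\delta$ equal $P(u)$ on $E_\delta$ and $u$ elsewhere. Let $w$ be the first $w_\delta$ with
$$J(w_\delta)\le J(u)-\tfrac12\int_{E_\delta}d_u\,dt. \tag{2.6}$$

*Step 2:* Put $\hat u=P(w)$ and find a solution $s=(v,\xi)$ of (2.5).

*Step 3:* For those $\tau=1,\frac12,\dots,2^{-k}$ with $\tau\|\dot\xi\|_\infty<1$, form the control
$$u_\tau=\hat u\oplus\big(\Pi_{\hat u}(\hat u+\tau v)-\hat u,\ \tau\xi\big).$$
Let $u^{k+1}$ be the first $u_\tau$ with
$$J(u_\tau)\le J(w)-\tau^3\|s\|^3. \tag{2.7}$$
If there is none, set $u^{k+1}=w$. Replace $k$ by $k+1$ and go to Step 1.

## III. Convergence Analysis

In this section, $c$ and $C$ denote positive constants depending only on the problem and, later, on the extremal under study. Gronwall's inequality and the adjoint equation give the usual estimates for two controls $u,w$:
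$$\|z_w-z_u\|_\infty\le C\|w-u\|_1, \tag{3.1}$$
$$J(w)-J(u)=\int_0^T[H(z_u,w,t)-H(z_u,u,t)]\,dt+O(\|w-u\|_1^2). \tag{3.2}$$

*Lemma 3.1:* Step 1 is finite, and its output satisfies
$$J(w)\le J(u)-c\,\theta(u)^2,\qquad H(z_u,w,t)-\min_UH(z_u,\cdot,t)\le C\theta(u)^{1/2}\ \text{ a.e.}$$

*Proof:* Let $\theta=\theta(u)>0$ and $G(\delta)=\int_{E_\delta}d_u\,dt$, so that $G(\delta)\ge\delta\theta/T$. By (3.2), $J(w_\delta)\le J(u)-G(\delta)+C_0\delta^2$. Hence (2.6) holds when $G(\delta)\ge2C_0\delta^2$, and in particular for small $\delta$.

If $\delta=T$ is accepted, both claims follow because $\theta$ is bounded. Otherwise $2\delta$ was rejected, so $G(2\delta)<8C_0\delta^2$. This gives $\delta>\theta/(4C_0T)$ and the first claim. Outside $E_\delta$ we have
$$d_u\le G(\delta)/\delta\le\min\{8C_0\delta,\ \theta/\delta\}\le(8C_0\theta)^{1/2},$$
which gives the second. □

Call $z$ a *relaxed extremal* if it satisfies the boundary conditions for $x$ and $\lambda$, and $\dot z(t)$ is a.e. a convex combination of the vectors $(H_\lambda,-H_x)(z(t),u,t)$, where $u$ ranges over the minimizers of $H(z(t),\cdot,t)$.

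*Theorem 3.2:* For every initial control, $J(u^k)$ is nonincreasing and $\sum_k\theta(u^k)^2<\infty$. Every subsequence has a further subsequence along which $z_{u^k}$ converges uniformly to a relaxed extremal $z$. If $H(z(t),\cdot,t)$ has a unique minimizer for almost every $t$, the corresponding controls converge in $L^1$ to an extremal.

*Proof:* The first assertion follows from Lemma 3.1, since $J(u^{k+1})\le J(w)$ and $J$ is bounded. The functions $z_{u^k}$ are bounded and uniformly Lipschitz. So along a subsequence they converge uniformly to some $z$, while the controls generate a Young measure $\{\mu_t\}$. Passing to the limit gives $\dot z=\int(H_\lambda,-H_x)\,d\mu_t$. Since $\theta(u^k)\to0$, the measure $\mu_t$ is carried by the minimizers of $H(z(t),\cdot,t)$. If it is a Dirac mass a.e., the controls converge in measure, hence in $L^1$. □

We next define the extremals at which more can be said. Let $0=t_0<t_1<\dots<t_{\nu+1}=T$, with $\nu\ge0$. Suppose that $u^*$ agrees on each $I_i=[t_i,t_{i+1}]$ with a continuous function $u_i$, and that $u_{i-1}(t_i)\ne u_i(t_i)$ for $1\le i\le\nu$. Write $z^*=z_{u^*}$, and mark with an asterisk the functions evaluated along $(z^*,u^*)$. Let $r(t)$ be the least of the following three numbers:

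- the number $1$;
- the distance from $u^*(t)$ to the relative boundary of its face;
- the distance from $-H_u^*(t)$ to the relative boundary of the normal cone of $U$ at $u^*(t)$.

We call $u^*$ a *regular extremal* if the following conditions hold.

(R1) For every $t$, the minimizers of $H(z^*(t),\cdot,t)$ over $U$ are exactly the points $u_i(t)$ with $t\in I_i$.

(R2) For $t\in I_i$, the matrix $H_{uu}(z^*(t),u_i(t),t)$ is positive definite on the span of the critical cone. This cone consists of the tangent directions of $U$ at $u_i(t)$ that are orthogonal to $H_u$.

(R3) For $1\le i\le\nu$, the function $t\mapsto H(z^*(t),u_{i-1}(t_i),t)-H(z^*(t),u_i(t_i),t)$ has a positive right derivative $D_i$ at $t_i$.

(R4) $\operatorname{meas}\{t:r(t)\le\varepsilon\}\le C\varepsilon$ for all $\varepsilon\ge0$.

The first three are the strict Weierstrass, Legendre, and transversality conditions. Condition (R4) permits finitely many entries into and exits from saturation at which $r$ vanishes linearly. It is automatic for interior controls and for finite $U$.

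Fix a regular extremal. We use Robinson's stability theorem [6, Sec. 2G]: a stationary point of a smooth function on a polyhedron, at which the Hessian is positive definite on the span of the critical cone, continues under perturbation as a locally unique, Lipschitz, strict local minimizer. It yields Lipschitz branches $\omega_i(z,t)$ of local minimizers of $H(z,\cdot,t)$, defined near the graph of $z^*$ over $I_i$, with $\omega_i(z^*(t),t)=u_i(t)$.

Let $t\in I_i$, let $(z,\tilde t)$ be at a small distance $\varepsilon$ from $(z^*(t),t)$, and put $\omega=\omega_i(z,\tilde t)$. Then:

(a) $|\omega-u_i(t)|\le C\varepsilon$ and $0\le H_u^*(t)'(\omega-u_i(t))\le C\varepsilon^2$.

(b) $H_{uu}(z,\omega,\tilde t)\ge cI$ on $V(\omega)$.

(c) If $r(t)>C\varepsilon$, then $\omega$ and $u_i(t)$ have the same face.

For (a), combine the first-order conditions at the two points. For (b), take a sequence with $\varepsilon\to0$ and $t\to\bar t$ along which the face of $\omega$ is fixed. That face contains $u_i(\bar t)$ and is orthogonal to $H_u^*(\bar t)$, so (R2) applies to it. For (c), the face of $\omega$ contains that of $u_i(t)$, since no new constraint can be active at $\omega$. If it were larger, $-H_u(z,\omega,\tilde t)$ would lie in the relative boundary of the normal cone at $u_i(t)$, contrary to $r(t)>C\varepsilon$.

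In particular, each $u_i$ is Lipschitz. We write $\dot u^*$ for the derivative on the arcs; it lies in $V(u^*)$ a.e. If $r(t)>C\varepsilon$, then (b), (c), and the implicit function theorem show that $\dot u_i$ is Lipschitz on $I_i\cap[t-\varepsilon,t+\varepsilon]$, with a uniform constant. It follows that, for small $\|s\|_\infty$,
$$\|u^*\oplus s-u^*\|_1=\|v-\xi\dot u^*\|_1+\sum_{i=1}^\nu|u_i(t_i)-u_{i-1}(t_i)|\,|\xi(t_i)|+O(\|s\|_\infty^2). \tag{3.3}$$
To see this, write the left side as $\int|u^*(t)+v(t)-u^*(t+\xi(t))|(1+\dot\xi)\,dt$. The times for which $t$ and $t+\xi(t)$ lie in different arcs give the sum. At other times, the error in linearizing $u^*$ is $O(\|s\|_\infty^2)$, except on a set of measure $O(\|s\|_\infty)$, where it is $O(\|s\|_\infty)$.

Define
$$\Psi(s)=J(u^*\oplus s),\qquad A=\Psi''(0),\qquad \mathcal V=\{(v,\xi):v(t)\in V(u^*(t))\text{ a.e.}\}.$$
The function $H^*$ is continuous by (R1), and has derivative $H_t^*$ on the arcs. Hence
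$$\Psi'(0)s=\int_0^TH_u^{*\prime}v\,dt,$$
which vanishes on $\mathcal V$. Differentiating (2.3) and applying Gronwall's inequality, we obtain for small $\|p\|_\infty$
$$\Psi''(p)(s,\tilde s)=\int_0^Tv'M_p\tilde v\,dt+K_p(s,\tilde s),\qquad |K_p(s,\tilde s)|\le C\|s\|_1\|\tilde s\|_1. \tag{3.4}$$
Here $M_0=H_{uu}^*$. The matrix function $M_p$ is Lipschitz in $p$ in the supremum norm, and so is $K_p$ in the norm indicated, with $p$ measured by $\|\cdot\|_\infty$.

The *second-order necessary condition* is $A\ge0$ on $\mathcal V$. It covers both changes of control values and shifts of the jumps.

Fix smooth functions $b_1,\dots,b_\nu$ with $b_i(t_j)=\delta_{ij}$ for $0\le j\le\nu+1$. The next lemma shows that Steps 1 and 2 recover the arcs of $u^*$ exactly, even if $u^k$ oscillates wildly.

*Lemma 3.3:* Suppose that $\|u^k-u^*\|_1$ is small enough. Let $w$ be the output of Step 1, and put $e=\|w-u^*\|_1$. Then $e\le C\|u^k-u^*\|_1$, and
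$$\hat u=u^*\oplus p,\qquad p=(a,\zeta),\qquad \|a\|_\infty+\|\zeta\|_{C^2}\le Ce.$$
With $\psi(t)=t+\zeta(t)$, we have $u^*(t)+a(t)=\omega_i(z_w(\psi(t)),\psi(t))$ a.e. on $I_i$.

*Proof:* Fix a small $\delta_0>0$, and let $z$ be close to $z^*(t)$. By (R1), if $t\in I_i$ is farther than $\delta_0$ from the jumps, the minimizer of $H(z,\cdot,t)$ is $\omega_i(z,t)$. If $|t-t_i|\le\delta_0$, it is $\omega_{i-1}$ or $\omega_i$ according as
$$\sigma(z,t)=H(z,\omega_{i-1}(z,t),t)-H(z,\omega_i(z,t),t)$$
is negative or positive. By the envelope theorem, $\sigma$ is $C^1$, and its derivatives are obtained by holding the branches fixed.

Let $X^-$ and $X^+$ be the values of $(H_\lambda,-H_x)$ at $z^*(t_i)$ for the controls $u_{i-1}(t_i)$ and $u_i(t_i)$. Then $X^--X^+=(\sigma_\lambda,-\sigma_x)$, which is orthogonal to $\sigma_z$. We thus have the classical identity
$$\sigma_t+\sigma_z'X^-=\sigma_t+\sigma_z'X^+=D_i. \tag{3.5}$$
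Hence $\sigma(z^*(t),t)$ crosses zero with positive slope at $t_i$. With (3.1), this gives $\|P(u^k)-u^*\|_1\le C\|u^k-u^*\|_1$. The bound on $e$ follows, because $w(t)$ equals either $u^k(t)$ or $P(u^k)(t)$.

Since $\theta(u^k)\le C\|u^k-u^*\|_1$, Lemma 3.1 and (3.1) show that $w(t)$ nearly minimizes $H(z^*(t),\cdot,t)$, uniformly for almost every $t$. By (R1), for almost every $t$ with $|t-t_i|\le\delta_0$, the value $w(t)$ is therefore close to $u_{i-1}(t_i)$ or to $u_i(t_i)$. So $\dot z_w(t)$ is close to $X^-$ or to $X^+$. In either case, (3.5) gives
$$\frac{d}{dt}\sigma(z_w(t),t)\ge D_i/2,$$
provided that first $\delta_0$ and then $\|u^k-u^*\|_1$ are small enough.

Thus $\sigma(z_w(t),t)$ has exactly one zero $\hat t_i$ near $t_i$, and $|\hat t_i-t_i|\le Ce$. Take $\zeta=\sum(\hat t_i-t_i)b_i$. The formula for $a$ follows, and its bound comes from (a). □

We keep this notation. For a variation $h$, write $\bar h=h\circ\psi$. Then
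$$\hat u\oplus h=u^*\oplus(p+\bar h),\qquad \|\bar h\|=(1+O(e))\|h\|.$$
Put $E=\{t:r(t)\le C_1e\}$, with $C_1$ so large that $\hat u(\psi(t))$ and $u^*(t)$ have the same face outside $E$. By (R4), $\operatorname{meas}E=O(e)$.

*Lemma 3.4:* Let $s=(v,\xi)$ solve (2.5), and put $\alpha=\|s\|$.

i) $Q(h)=\Psi'(p)\bar h+\frac12B(\bar h,\bar h)$, where the symmetric form $B$ differs from $A$ by $O(e)$ in the Hilbert norm. Moreover, $|\Psi'(p)\bar h|\le Ce\|h\|$ for admissible $h$.

ii) $\alpha\le C$ and $\|v\|_\infty\le C(e+\alpha)$.

iii) $u_\tau=u^*\oplus(p+\tau\bar s+(\pi_\tau,0))$, where $\pi_\tau\in V(\hat u\circ\psi)$ and $|\pi_\tau|\le\tau\|v\|_\infty$. The function $\pi_\tau$ vanishes outside a set of measure $O(e+\tau\|v\|_\infty)$.

*Proof:* We have $\|z_{\hat u}-z_w\|_\infty\le Ce$. So the modification of $H_{uu}$ in $Q$ is $O(e)$, and (3.4) gives the first part of i). The vector $H_u(z_w,\hat u,t)$ is orthogonal to $V(\hat u(t))$, so the projection of $H_u(z_{\hat u},\hat u,t)$ onto that space is $O(e)$. The derivative $\Psi'(0)$ vanishes on variations $(0,\xi)$, and on these $\Psi'(p)$ differs from it by $O(e)$. This proves i).

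The inequality $Q(s)+\alpha^3/3\le0$ bounds $\alpha$. By (3.4), stationarity of (2.5) with respect to $v$ says that the projection of $(H_{uu}+\alpha I)v(t)$ onto $V(\hat u(t))$ is $O(e+\alpha)$ a.e. Now (b) gives ii).

For iii), the projection in Step 3 moves $\hat u+\tau v$ by at most $\tau|v|$. It does not move it at $\psi(t)$ when $r(t)>C(e+\tau\|v\|_\infty)$. Apply (R4). □

*Theorem 3.5:* Let $u^*$ be a regular extremal that violates the second-order necessary condition. There are $c_0,\varepsilon_0>0$ and $k_0$ such that
$$k\ge k_0,\quad \|u^k-u^*\|_1\le\varepsilon_0\quad\Longrightarrow\quad J(u^{k+1})\le J(u^k)-c_0.$$
In particular, $u^*$ is not an $L^1$ accumulation point of the iterates.

*Proof:* Take $h\in\mathcal V$ with $A(h,h)<0$. Set its first component to zero on $E$, compose it with $\psi^{-1}$, and multiply it by a small fixed constant. The result is admissible. By Lemma 3.4 i), it shows that the optimal value of (2.5) is at most $-c$ for all small $e$. Consequently $A(\bar s,\bar s)\le-c$ and $\alpha\ge c$.

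Expand $\Psi$ at $p$. By Lemma 3.4, the increment leading to $u_\tau$ is $O(\tau)$ in $\|\cdot\|_\infty$, the first-order term is $O(e)$, and $\|\pi_\tau\|_1=O(\tau(e+\tau))$. Since $\Psi(p)=J(w)+O(e)$, we obtain from (3.4)
$$J(u_\tau)\le J(w)-c\tau^2+C\tau^3+Ce.$$
Hence a small fixed $\tau_0=2^{-k_0}$ passes (2.7) whenever $e$ is small enough. For $k\ge k_0$, the accepted $\tau$ is at least $\tau_0$, and the cost falls by at least $\tau_0^3\alpha^3$. The last assertion follows because $J$ is bounded. □

As the second-order sufficient condition we take *quadratic growth*:
$$J(u)\ge J(u^*)+c\|u-u^*\|_1^2\quad\text{for all controls $u$ near $u^*$ in $L^1$.} \tag{3.6}$$
Criteria for such growth in terms of quadratic forms and Riccati equations are studied in [13]. Let $\mathcal V_0$ be the subspace of $\mathcal V$ on which $\xi\in\operatorname{span}\{b_1,\dots,b_\nu\}$.

*Lemma 3.6:* Under (3.6), $A\ge0$ on $\mathcal V$ and $A(h,h)\ge c\|h\|^2$ on $\mathcal V_0$. If $\xi(t_i)=0$ for all $i$, then $g=(\xi\dot u^*,\xi)$ satisfies $A(g,h)=0$ for every $h\in\mathcal V$.

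*Proof:* Let $h=(v,\xi)\in\mathcal V$ with $v$ bounded, and put
$$h_\varepsilon=(\Pi_{u^*}(u^*+\varepsilon v)-u^*,\ \varepsilon\xi)\in\mathcal V.$$
By (R4), $h_\varepsilon-\varepsilon h$ is $O(\varepsilon)$ and is supported on a set of measure $O(\varepsilon)$. Hence
$$\Psi(h_\varepsilon)-\Psi(0)=\tfrac12\varepsilon^2A(h,h)+O(\varepsilon^3).$$
Now (3.3) and (3.6) give
$$A(h,h)\ge c\Big(\|v-\xi\dot u^*\|_1+\sum|\xi(t_i)|\Big)^2.$$
This extends to all of $\mathcal V$ by density. So $A$ is nonnegative on $\mathcal V$ and positive definite on $\mathcal V_0$. On $\mathcal V_0$ it is the sum of a coercive form and a weakly continuous form, by (b) and the compactness noted after (2.5). A positive definite form of this kind is coercive [4, Sec. 3.3.2].

Next, put $g_\varepsilon=(u^*(t+\varepsilon\xi(t))-u^*(t),\ \varepsilon\xi)$. This change of time preserves each arc, and $u^*\oplus g_\varepsilon=u^*$. We have $\|g_\varepsilon\|_\infty=O(\varepsilon)$ and $\|g_\varepsilon-\varepsilon g\|_1=O(\varepsilon^2)$. By (a), (c), and (R4), $\Psi'(0)g_\varepsilon=O(\varepsilon^3)$. Therefore
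$$0=\Psi(g_\varepsilon)-\Psi(0)=\tfrac12\varepsilon^2A(g,g)+O(\varepsilon^3),$$
and so $A(g,g)=0$. Since $g\in\mathcal V$, the Cauchy–Schwarz inequality for $A$ completes the proof. □

We can now prove the main result.

*Theorem 3.7:* Let $u^*$ be a regular extremal satisfying (3.6). Whenever $\|u^k-u^*\|_1$ is small enough, Step 3 accepts $\tau=1$ and
$$\|u^{k+1}-u^*\|_1\le C\|u^k-u^*\|_1^2. \tag{3.7}$$
Hence, for any initial control, if $z^*$ is a uniform accumulation point of $\{z_{u^k}\}$, the entire sequence $\{u^k\}$ converges to $u^*$ quadratically in $L^1$.

*Proof:* Put $q=p+\bar s=(b,\chi)$, and let $q_0$ be obtained from $q$ by setting $b$ to zero on $E$. Then $q_0\in\mathcal V$. By Lemma 3.4 ii),
$$\|q-q_0\|_1\le Ce(e+\alpha),\qquad \|q-q_0\|\le C\sqrt e\,(e+\alpha).$$
Let $\langle\cdot,\cdot\rangle_\psi$ be the inner product transported by $\psi$, so that $\langle\bar s,\bar s\rangle_\psi=\alpha^2$.

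Let $h\in\mathcal V$ have its first component equal to zero on $E$. Then $h\circ\psi^{-1}$ is admissible, and stationarity of (2.5) gives
$$\Psi'(p)h+B(\bar s,h)+\alpha\langle\bar s,h\rangle_\psi=0.$$
Here $\Psi'(p)h=A(p,h)+O(e^2)\|h\|$. Also $A(q-q_0,h)=K_0(q-q_0,h)$, because the first components have disjoint supports. Therefore
$$A(q_0,h)+\alpha\langle\bar s,h\rangle_\psi=O(e(e+\alpha))\|h\|. \tag{3.8}$$
We use (3.8) with two choices of $h$.

First take $h=q_0$. We have $A(q_0,q_0)\ge0$ and $\|q_0-\bar s\|\le C(e+\sqrt e\,\alpha)$. For small $e$, it follows that
$$\alpha\big(\tfrac12\alpha^2-Ce\alpha\big)\le Ce(e+\alpha)^2.$$
Thus $\alpha\le Ce$, and then $\|q\|_\infty\le Ce$.

Next put $\beta=\sum\chi(t_i)b_i$, and define
$$g=((\chi-\beta)\dot u^*,\ \chi-\beta),\qquad h=\big((b-(\chi-\beta)\dot u^*)1_{E^c},\ \beta\big)\in\mathcal V_0.$$
The difference $q_0-h-g$ has second component zero. Its first component is $O(e)$ and is supported on $E$. Lemma 3.6 and (3.4) give
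$$A(q_0,h)=A(h,h)+O(e^2)\|h\|.$$
So (3.8) yields $c\|h\|^2\le Ce^2\|h\|$, that is, $\|h\|\le Ce^2$.

By Lemma 3.4 iii), the trial control for $\tau=1$ is $u^*\oplus\tilde q$, where
$$\tilde q=q+(\pi_1,0)=h+g+(\pi,0).$$
Here $\pi$ is $O(e)$ and is supported on a set of measure $O(e)$. The term $g$ makes no contribution to the leading terms of (3.3). Consequently
$$\|u^*\oplus\tilde q-u^*\|_1\le Ce^2. \tag{3.9}$$

It remains to check (2.7). Since $\|h+g\|_\infty=O(e)$ and $\|\pi\|_1=O(e^2)$,
$$A(\tilde q,\tilde q)=A(h,h)+O(e^3)=O(e^3).$$
Further,
$$\Psi'(0)\tilde q=\int_0^TH_u^{*\prime}(a+\bar v+\pi_1)\,dt,$$
and the integrand vanishes outside $E$. On $E$, we have $H_u^{*\prime}a=O(e^2)$ by (a). The vector $\bar v+\pi_1$ is $O(e)$ and is orthogonal to $H_u(z_w,\hat u,\cdot)\circ\psi=H_u^*+O(e)$. So the integral is $O(e^3)$. Using (3.6) at $w$, we conclude that for small $e$
$$J(u^*\oplus\tilde q)\le J(u^*)+Ce^3\le J(w)-ce^2+Ce^3\le J(w)-\alpha^3.$$
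Thus $\tau=1$ is accepted, and (3.7) follows from (3.9) and Lemma 3.3.

Finally, if $z^*$ is an accumulation point, Theorem 3.2 and (R1) bring some iterate arbitrarily close to $u^*$ in $L^1$. From then on, (3.7) applies at every iteration. □

*Corollary 3.8:* Suppose that every relaxed extremal comes from a regular extremal that either satisfies (3.6) or violates the second-order necessary condition. Then there is an integer $k_1$, depending only on the problem, with the following property. For every initial control, there is a strict local minimizer $u^*$ such that
$$\|u^{k_1+j}-u^*\|_1\le2^{-2^j},\qquad j=0,1,2,\dots$$

*Proof:* Surround each extremal by an open $L^1$ ball in which Theorem 3.5 or Theorem 3.7 applies. In the latter case, take the radius at most $1/(2C)$, where $C\ge1$ is as in (3.7).

The proof of Theorem 3.2 shows that any sequence of controls with $\theta\to0$ has a subsequence converging to an extremal. So finitely many of the balls cover all extremals, and their union contains $\{\theta\le\theta_0\}$ for some $\theta_0>0$.

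By Lemma 3.1 and Theorem 3.5, after a fixed number of iterations the cost falls by a fixed amount at each step, until a ball of the second kind is entered. Since $J$ is bounded, this happens within a bounded number of steps. Then (3.7) applies. □

## IV. An Example of Slow Convergence

We turn to the method of [8], which works with unconstrained controls in $L^2$. It minimizes the second variation $Q(v)$ subject to $\|v\|_2\le\Delta^k$. Here $Q$ is (2.4) with $\xi=0$ and all coefficients evaluated at $u^k$. It then computes
$$\rho^k=\{J(u^k+v^k)-J(u^k)\}/Q(v^k).$$
The step is accepted if $\rho^k\ge\eta_1$. The radius is multiplied by $\gamma_1<1$ if $\rho^k<\eta_1$, by $\gamma_2>1$ if $\rho^k\ge\eta_2$, and is otherwise kept. The thresholds satisfy $0<\eta_1<\eta_2<1$.

It is assumed in [8] that $J(u+v)-J(u)=Q(v)+o(\|v\|_2^2)$. Take $v$ equal to a constant on a set of small measure and zero elsewhere. Then (3.2) shows that this assumption forces $H$ to equal its quadratic Taylor polynomial in $u$ along the trajectory. This is the familiar two-norm discrepancy. The problems below do not satisfy the assumption, but they are strongly convex and have uniformly bounded coefficients.

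*Theorem 4.1:* Let $0<\eta<1$ and let $M\ge4$ be an integer. There are $\varphi\in C^\infty(R)$ and $\varepsilon>0$ with the following property. Consider any problem with $n=m=T=1$, $x_0=0$, and
$$f=u+\tilde f(x,u,t),\qquad L=\varphi(u)+\tilde L(x,u,t),$$
where $\tilde f,\tilde L,F$ and their derivatives up to order four are bounded by $\varepsilon$. Let $\|u^0-3t\|_{C^2}\le\varepsilon$. Then:

i) $\frac15\|v\|_2^2\le J''(u)(v,v)\le6M\|v\|_2^2$ for all $u,v\in L^2$. In particular, $J$ has a unique minimizer $u^*$.

ii) The full Newton steps from $u^0$ satisfy $\|v^k\|_\infty\le4$ and $\rho^k\ge\eta$ for every $k$.

iii) For some $c>0$ and every $k$,
$$J(u^k)-J(u^*)\ge c\Big(\frac{1-\eta}{6400}\Big)^{k/M}.$$

If $\eta_2\le\eta$ and $\Delta^0\ge4$, the method of [8] therefore generates exactly these iterates, and enlarges its radius at every step. By i), $\|u^k-u^*\|_2$ also decays no faster than geometrically. Newton's method with an Armijo constant at most $\eta/2$ generates the same iterates.

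Prescribing Newton steps is a known way to build slow examples [5]. Here the steps act separately at each time, and a small set of times keeps repeating a cycle.

*Proof:* The proof has five parts. Constants in $O(\cdot)$ may depend on $\eta$, $M$, and $\varphi$, and $\varepsilon$ is chosen last.

*1) The function $\varphi$.* Put $\delta=(1-\eta)/100$, let $\ell\le1/(100M)$ be small, and set
$$B_j=[1+j/M-\ell,\ 1+j/M+\ell],\qquad S=\bigcup_{j=0}^M(B_j\cup-B_j).$$
We construct an odd function $N$ that vanishes outside $S$.

Inside $B_j$, for $j\ge1$, its graph has three linear pieces. It rises from $0$ to just below $B_{j-1}$, crosses to just above $B_{j-1}$, and returns to $0$. We make the outer pieces so short that the middle piece maps more than a fraction $1-1/M$ of $B_j$ onto $B_{j-1}$.

Inside $B_0$, we let $N$ vanish outside an interval $K$ of relative length $\delta$. On $K$ it has three similar pieces, with $-2-2\ell\le N\le0$, and the middle piece maps more than half of $K$ onto $-B_M$.

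All these pieces have slopes greater than $1$ in modulus, and no corner value lies in $S$. After rounding the corners, $N$ is smooth, and there is $\Lambda>1$ such that
$$N(u)\text{ sufficiently near }S\quad\Longrightarrow\quad u\in S,\quad N''(u)=0,\quad|N'(u)|\ge\Lambda. \tag{4.1}$$
We also have $u-N(u)\ge1/(2M)$ on each $B_j$. Define an even function $\varphi$ by $\varphi(0)=0$ and
$$\varphi'(u)=u\exp\int_0^u\Big(\frac1{w-N(w)}-\frac1w\Big)dw,\qquad u\ge0.$$
Then $u-\varphi'(u)/\varphi''(u)=N(u)$, and $\varphi(u)=u^2/2$ for $|u|\le1/2$. The integrand vanishes outside $S$ and is bounded by $2M$. Choose $\ell$ so small that
$$|\varphi'(u)/u-1|\le(1-\eta)/10. \tag{4.2}$$
Since $\varphi''=\varphi'/(u-N)$, it follows that $\frac14\le\varphi''\le5M$.

*2) The Newton step.* For every $u\in L^2$, the adjoint satisfies $\lambda=O(\varepsilon)$. Hence
$$J''(u)(v,v)=\int_0^1\varphi''(u)v^2\,dt+O(\varepsilon)\|v\|_2^2, \tag{4.3}$$
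which proves i).

Let $u\in C^2$ with $|u|\le3.1$. The Newton step $v$ is bounded in $L^2$ by i), and solves
$$H_u+H_{ux}y+H_{uu}v+f_u\mu=0,$$
$$\dot\mu=-H_{xx}y-H_{xu}v-f_x\mu,\qquad\mu(1)=F_{xx}y(1).$$
Thus $\mu=O(\varepsilon)$, and $Y=(x,y,\lambda/\varepsilon,\mu/\varepsilon)$ is bounded. The new control $u_+=u+v$ is of class $C^2$ and has the form
$$u_+=N(u)+R(u,Y,t), \tag{4.4}$$
where $R$ and its first two derivatives are $O(\varepsilon)$. In particular, $|u_+|\le3.1$ and $|v|\le4$.

The differential equations for $Y$ give $|\dot Y|\le C$ and $|\ddot Y|\le C(1+|\dot u|+|\dot v|)$. Differentiating (4.4), we find
$$\begin{aligned}\dot u_+&=N'\dot u+O(\varepsilon)(1+|\dot u|),\\ \ddot u_+&=N'\ddot u+N''\dot u^2+O(\varepsilon)(1+\dot u^2+|\ddot u|).\end{aligned} \tag{4.5}$$

*3) The distribution of the iterates.* We claim that, for every $k$,
$$u^k(t)\in S\quad\Longrightarrow\quad|\dot u^k(t)|\ge2,\qquad|\ddot u^k(t)|\le\sqrt\varepsilon\,\dot u^k(t)^2. \tag{4.6}$$
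This holds for $k=0$. Suppose it holds for $u=u^k$, and that $u_+(t)\in S$. Then (4.1) applies at $u(t)$. For small $\varepsilon$, (4.5) gives
$$|\dot u_+|\ge(|N'|-C\varepsilon)|\dot u|\ge2,\qquad \frac{|\ddot u_+|}{\dot u_+^2}\le\frac{|N'|\sqrt\varepsilon+C\varepsilon}{(|N'|-C\varepsilon)^2}\le\sqrt\varepsilon,$$
because $|N'|\ge\Lambda>1$. This proves the claim.

The values $u^k(0)$ and $u^k(1)$ never lie in $S$, since they are $O(\varepsilon)$ for $k\ge1$. So $u^k$ maps each component of the preimage of $\pm B_j$ monotonically onto that interval. On such a component, (4.6) shows that $\log|\dot u^k|$ is $\sqrt\varepsilon$-Lipschitz as a function of the value $u^k$. For small $\varepsilon$, we conclude the following, uniformly in $k$:

(D) On each $B_j$, the density of the distribution of $|u^k|$ has a maximum at most $1+1/M$ times its minimum.

*4) The ratio.* Write $u=u^k$ and $v=v^k$. By (4.3) and $Q(v)=-\frac12J''(u)(v,v)$,
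$$J(u)-J(u+v)+\eta Q(v)=\int_0^1[D(u,v)+O(\varepsilon)v^2]\,dt, \tag{4.7}$$
where
$$D(u,v)=\varphi(u)-\varphi(u+v)+\varphi'(u)v+(1-\eta/2)\varphi''(u)v^2.$$
We must show that (4.7) is nonnegative.

Where $|u|\le1/2$, we have $u+v=O(\varepsilon)$ and $D=(1-\eta)v^2/2$. So the integrand is nonnegative there. Elsewhere, (4.4) shows that it equals $D_0(|u|)+O(\varepsilon)$, where
$$D_0(u)=\varphi(u)-\varphi(N(u))-\tfrac\eta2\varphi'(u)(u-N(u)).$$
For positive $u\notin K$, we have $0\le N(u)\le u$, and (4.2) gives
$$D_0(u)\ge0.4(1-\eta)\,u\,(u-N(u)).$$
So the integrand is positive where $|u|>1/2$ and $|u|\notin B_0$.

On $B_0\setminus K$ we have $D_0\ge(1-\eta)/3$, and on $K$ we have $D_0\ge-4$. By (D), the integral of $D_0(|u|)$ over the times with $|u|\in B_0$ is at least the minimal density on $B_0$ multiplied by
$$2\ell\,[(1-\delta)(1-\eta)/3-8\delta]\ge\ell(1-\eta)/2.$$
This dominates the $O(\varepsilon)$ error over those times. Thus ii) is proved.

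*5) The rate.* Let $m_k(j)=\operatorname{meas}\{t:|u^k(t)|\in B_j\}$. For small $\varepsilon$, the construction of $N$, together with (4.4) and (D), gives
$$m_{k+1}(j-1)\ge(1-2/M)\,m_k(j)\quad(j\ge1),\qquad m_{k+1}(M)\ge(\delta/4)\,m_k(0).$$
Also $m_0(M)\ge\ell/2$ and $(1-2/M)^M\ge1/16$. Hence
$$\operatorname{meas}\{t:u^k(t)\in S\}\ge c\,(\delta/64)^{k/M}.$$
On this set, $|v^k|\ge1/(3M)$. By i) and ii),
$$J(u^k)-J(u^*)\ge J(u^k)-J(u^{k+1})\ge\frac\eta{10}\|v^k\|_2^2,$$
and iii) follows. □

The exponent in Theorem 4.1 is sharp up to a constant factor, as the following standard argument shows.

*Theorem 4.2:* Suppose that $a\|v\|_2^2\le J''(u)(v,v)\le\kappa a\|v\|_2^2$ for all $u,v\in L^2$, where $a>0$. Then the method of [8] satisfies
$$J(u^k)-\min J\le C\exp(-ck/\kappa),$$
where $c>0$ depends only on $\eta_1,\eta_2,\gamma_1,\gamma_2$, and $C$ does not depend on $k$.

*Proof:* Put $d_k=J(u^k)-\min J$ and $G_k=\|H_u^k\|_2$, so that $G_k^2\ge2ad_k$. The predicted decrease is at least $\frac12G_k\min\{\Delta^k,G_k/(\kappa a)\}$ [8, Lemma 3.2]. The error of the model is at most $\frac12\kappa a(\Delta^k)^2$. So the radius is enlarged whenever $\Delta^k\le(1-\eta_2)G_k/(\kappa a)$.

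Since $G_k$ is bounded and $d_k$ is nonincreasing, induction gives, for all large $k$,
$$\Delta^k\ge\gamma_1(1-\eta_2)\frac{\sqrt{2ad_k}}{\kappa a}.$$
Each accepted step then multiplies $d_k$ by at most $1-c/\kappa$.

Choose $\beta>0$ with $\gamma_2^\beta\gamma_1^{1-\beta}<1$. If at least $\beta k$ of the first $k$ steps are accepted, the assertion follows. Otherwise $\Delta^k\le\Delta^0(\gamma_2^\beta\gamma_1^{1-\beta})^k$, and it follows from $d_k\le C(\Delta^k)^2$. □

Taking $\kappa=30M$, we see that the worst-case asymptotic rate of the method of [8] on strongly convex problems is $\exp(-\Theta(k/\kappa))$. This is also the rate of steepest descent.

By contrast, give the problems of Theorem 4.1 the control set $U=[-4,4]$. Their Hamiltonians are strictly convex in $u$, and the only extremal is $u^*=O(\varepsilon)$. It is regular and satisfies (3.6). By Corollary 3.8, the algorithm of Section II converges to it quadratically from every initial control.

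## V. Conclusion

Outside the case of Hamiltonians quadratic in the control, the $L^2$ trust region method need not inherit the speed of Newton's method. Its ratio test is an average over time, and can overlook at every iteration a small set of times that soon carries most of the error.

Adding Hamiltonian minimization and a variable time scale repairs this, and also lets the method create, remove, and move jumps. The defect in the minimum principle tends to zero from any initial control, and regular extremals with a direction of negative curvature cannot be accumulation points. Convergence is quadratic if an accumulation point is regular and has quadratic growth.

The analysis assumes exact integration, exact Hamiltonian minimization, and exact solution of the auxiliary problem. We have not tested the algorithm numerically. For singular or sliding arcs and simultaneous switchings, only Theorem 3.2 applies. Terminal and state constraints are not treated.
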